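# Deterministic Online Cooperative Caching of Equal-Size Tiles: Ratio O(K log³ M) on Every Metric Network and O(K) on Every Ultrametric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile edge computing (MEC) servers reduce the latency of VR video by sharing their caches. When demand is known and all links between servers are alike, the best placement of equal-size tiles can be computed exactly. We study the case in which requests arrive online, latencies form an arbitrary metric, and moving a tile has a cost. This is the distributed paging problem. Bartal, Fiat and Rabani conjectured that it has a deterministic $O(K)$-competitive algorithm on every network, where $K$ is the total cache capacity.

We prove the conjecture for every hierarchical (ultrametric) network, of any depth. On an arbitrary metric with $M$ nodes we prove the ratio $O(K\log^3M)$. Both ratios are independent of the distances, the number of tiles and the tile size, and $\Omega(K)$ is necessary in the worst case. The algorithm is centralized, serves reads and writes, and has the same cache sizes as the offline optimum. Tiles in transit are assumed to occupy no cache space.

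## 1 Introduction

Panoramic VR video needs high bandwidth and low latency. A common design cuts each video into equal-size tiles and caches them on nearby MEC servers, which fetch from one another before turning to the cloud. Every cache slot then has two competing uses. It can hold another copy of a popular tile close to its viewers, or a tile that the neighborhood would otherwise lack.

Xia et al. [1] resolve this tradeoff exactly by successive shortest paths, assuming known demand and identical links between servers. Their system recomputes the placement periodically, and each server downloads the tiles it lacks. The guarantee does not cover these downloads or changes in demand. What an operator needs is a guarantee on the total cost over time, on the network actually deployed.

That question is *distributed paging*, also called *constrained file allocation*. Bartal, Fiat and Rabani [2] introduced it in 1992. They showed that the deterministic competitive ratio on uniform networks is $\Theta(K)$, and conjectured that $O(K)$ is achievable on every network. To our knowledge, no deterministic ratio polynomial in $K$ and independent of the distances was known for general networks without enlarging the caches.

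Replacing the network by a hierarchy does not suffice. Every hierarchy distorts an $M$-node path by a factor of at least $M-1$, and a deterministic algorithm cannot hide its choice of hierarchy from the adversary. Multiplying this distortion by the paging loss $K$ gives a quadratic bound. We avoid the product by keeping a tile for a shorter time when it is requested near a cluster boundary, and by drawing boundaries that have little cache capacity near them.

Our contributions, in the model of Sect. 3, are the following:

- We give a deterministic algorithm in which clusters hold leases on tiles and compete for slots through ascending prices.
- We prove that it is $O(K\log^3M)$-competitive on every metric network with $M$ nodes (Theorem 1). This falls short of the full conjecture by a factor $O(\log^3M)$.
- We prove that it is $O(K)$-competitive on every ultrametric network (Theorem 2). This settles the conjecture for hierarchies, including the topology of [1].

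Sect. 2 discusses earlier work, and Sect. 3 defines the model. Sect. 4 presents and analyzes the algorithm. Sect. 5 compares its ratios with other bounds, and Sect. 6 concludes.

## 2 Related Work

Several papers treat placement under known demand. Leff et al. [3] solve the uniform network by minimum-cost flow, and Korupolu et al. [4] extend this to hierarchies. Xia et al. [1] accelerate the uniform case when tiles far outnumber servers. Baev et al. [5] give a constant-factor approximation on general metrics. These results do not charge for changes of placement.

Other studies address the online problem. Besides the deterministic result of [2], Awerbuch et al. [6] obtain a randomized ratio logarithmic in the capacity on uniform networks. On general networks, the same authors [7] obtain a ratio polylogarithmic in the number of nodes and the diameter, using caches larger than those of the optimum. Li et al. [8] study hierarchies with enlarged caches. Chrobak et al. [9] consider a related problem in which each request names a set of slots from a laminar family of height $h$, and prove a deterministic ratio $O(hK)$.

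Our method draws on several known ideas. Aging cached items by a rising price comes from Young's file caching algorithm [10]. Our counters are inspired by the traversal algorithm of Borodin et al. [11] and the electrical random walks of Coppersmith et al. [12]. The bound on prices follows the pattern of the least action principle for sandpiles [13]. The clustering uses the partitions of Calinescu et al. [14], as analyzed by Fakcharoenphol et al. [15], with short edges contracted as in Bartal [16].

## 3 System Architecture

### 3.1 Network Architecture

The network is a set $V$ of $M\ge2$ nodes with a metric $d$. Each node $i$ is a MEC server with integer capacity $P_i\ge1$, except for at most one node, the *cloud*, which has infinite capacity. The total capacity of the servers is $K$, so $M\le K+1$. The network is *hierarchical* if $d$ is an ultrametric, that is, $d(i,k)\le\max\{d(i,j),d(j,k)\}$ for all $i,j,k$.

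There are $N$ tiles of equal size. A *placement* gives each tile $n$ a nonempty set $S_n\subseteq V$ of copies, with at most $P_i$ tiles on server $i$. An initial placement is given.

### 3.2 Transmission Process

Requests arrive one at a time. A request $(i,n)$ comes from node $i$ and concerns tile $n$. The algorithm serves it and may then change the placement.

**Read.** The cost is $d(i,S_n)$.

**Write.** The cost is the minimum weight of a Steiner tree connecting $S_n\cup\{i\}$.

**Reconfiguration.** Copying a tile from $j$ to $i$ costs $D\cdot d(i,j)$, where the positive integer $D$ is the tile size in units of one request. Deleting a copy is free. Capacities are checked when the reconfiguration is complete, so two full servers may exchange tiles.

If there are no writes and the cloud starts with every tile, keeping the cloud's copies never increases a cost. The model therefore includes a cloud that stores everything permanently.

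Let ALG be the algorithm's total cost, and OPT the minimum cost with all requests known in advance. The algorithm is *$R$-competitive* if $\mathrm{ALG}\le R\cdot\mathrm{OPT}+b$, where $b$ does not depend on the request sequence. We write $X\lesssim Y$ for $X\le aY+b$, with $a$ an absolute constant and $b$ of this kind. We also write $x^+=\max\{x,0\}$.

## 4 Cache Strategy

We first fix a tree of clusters and define the algorithm on it. We then bound the prices in terms of OPT, and the cost in terms of the prices.

### 4.1 Abstraction Method

Consider a rooted tree with leaf set $V$ in which every internal vertex has at least two children. It has fewer than $2M$ vertices. We identify a vertex $v$ with its set of leaves and write $K_v$ for their total capacity. A vertex is *bounded* if it does not contain the cloud.

A *layout* is such a tree with the following data for each non-root vertex $v$.

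**Weight.** There is a weight $w_v>0$ such that the parent of $v$ has diameter at most $4w_v$. Siblings have equal weights, and each child $c$ of $v$ has $w_c\le w_v/2$.

**Classes.** Join two nodes if their distance is less than $w_v/(8M)$. We require $v$ to be a union of connected components of this graph, called the *classes* of $v$. Since weights decrease geometrically, all nodes $i,j$ satisfy

$$\sum\{w_v:\ i\in v,\ j\text{ is not in the class of }i\text{ in }v\}\le16M\,d(i,j).\tag{1}$$

**Depth.** There is a function $\rho_v:V\to[0,w_v/8]$ that is positive exactly on $v$ and constant on each class. We put $\delta_v=\min_{i\in v}\rho_v(i)$.

**Step and clocks.** If $v$ is bounded, it has a *step* $\gamma_v>0$ and a nonempty set $C_v\subseteq v$ of *clock leaves*. On each path from $v$ down to a leaf of $C_v$, including both ends, the steps sum to at most $4\delta_v$.

Three numbers measure the quality of a layout. The first is any $L\ge1$ such that

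$$\sum_v\big(\rho_v(i)-\rho_v(j)\big)^+\le L\,d(i,j)\qquad\text{for all }i,j.\tag{2}$$

The other two are sums over bounded non-root vertices:

$$\Theta=\sum_v\ \sum_{i\in v:\ \rho_v(i)<w_v/8}\frac{P_i\,w_v}{\rho_v(i)},\qquad\qquad\Gamma=\sum_v\frac{w_v}{\gamma_v}.$$

Thus $\Theta$ measures how much capacity lies near cluster boundaries.

**Lemma 1.** *An ultrametric whose positive distances are powers of two has a layout with $L=1$, $\Theta=0$, $\Gamma\le16M$ and $C_v=v$.*

*Proof.* Take the tree of balls. Let $w_v$ be the diameter of the parent of $v$, let $\rho_v=w_v/8$ on $v$, and let $\gamma_v=w_v/8$. Every node outside $v$ is at distance at least $w_v$ from $v$. The requirements follow by summing geometric series. ∎

For general metrics, let each bounded internal non-root vertex select a child with the most leaves. This divides the bounded non-root vertices into *heavy paths*, each ending in a leaf. An unselected child has at most half of its parent's leaves. Hence each server belongs to the top vertices of at most $1+\log_2M$ heavy paths.

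**Lemma 2.** *Every network has a layout with $L=\log_2M+3$ and $\Theta,\Gamma=O(K\log^2M)$, in which $C_v$ consists of the last leaf of the heavy path through $v$.*

*Proof.* For each integer $k$, give length zero to all pairs at distance less than $2^k/(8M)$, and let $d_k$ be the resulting shortest-path pseudometric. Then

$$d_{k+1}\le d_k\le d\le d_k+2^k/8,$$

and every positive value of $d_k$ is at least $2^k/(8M)$.

Form a random partition $\mathcal P_k$ as in [14]. Choose $R$ uniformly in $[2^k/4,2^k/2]$ and a random order of $V$. Assign each node to the first node within $d_k$-distance $R$ of it. The parts have $d$-diameter at most $2^{k+1}$, and nodes at $d_k$-distance zero are never separated.

The *cells* of level $k$ are the parts of the common refinement of all $\mathcal P_{k'}$ with $k'\ge k$. They are singletons for small $k$, and the only cell is $V$ for large $k$. The distinct cells form the tree. For $v\ne V$, let $k(v)$ be the highest level at which $v$ is a cell, and set

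$$w_v=2^{k(v)},\qquad\rho_v(i)=\min\{w_v/8,\ d_{k(v)}(i,V\setminus v)\}.$$

The requirements on weights, classes and depths hold. A term of (2) is nonzero only if $i\in v$ and $w_v\le8M\,d(i,j)$, and it is at most $\min\{d(i,j),w_v/8\}$. Summing gives $L=\log_2M+3$.

Next we bound $\Theta$. Let $s_k(i)$ be the $d_k$-distance from $i$ to the complement of its part in $\mathcal P_k$. Let $B(i,t)$ be the closed $d$-ball of radius $t$ around $i$. For $t\le2^k/8$,

$$\Pr[s_k(i)\le t]\le\frac{8t}{2^k}\,\ell_k(i),\qquad\text{where }\ell_k(i)=\ln\frac{|B(i,2^{k+1})|}{|B(i,2^{k-3})|}.\tag{3}$$

To see this, consider the first node $z$ in the random order with $d_k(z,i)\le R+t$. If $s_k(i)\le t$, then $d_k(z,i)>R-t$. The $q$-th nearest node to $i$ plays this role with probability at most $(8t/2^k)/q$. It can do so only if its $d_k$-distance from $i$ lies in $(2^k/8,2^k]$. Summing over these $q$ proves (3).

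Put $Z_k(i)=2^k/s_k(i)$ if $s_k(i)<2^k/8$, and $Z_k(i)=0$ otherwise. Since $s_k(i)\ge2^k/(8M)$, at most $1+\log_2M$ dyadic ranges of $s_k(i)$ contribute to $\mathbb E Z_k(i)$. By (3), each contributes at most $16\ell_k(i)$. As $\sum_k\ell_k(i)\le4\ln M$, we obtain

$$\mathbb E\sum_kZ_k(i)=O(\log^2M).$$

Suppose $i\in v$ and $\rho_v(i)<w_v/8$. The $d_{k(v)}$-nearest node outside $v$ is separated from $i$ by some $\mathcal P_k$ with $k\ge k(v)$. Then $s_k(i)\le\rho_v(i)$, so $w_v/\rho_v(i)\le2^{k(v)-k}Z_k(i)$. Summing over $v$ and over all servers gives $\Theta\le2\sum_iP_i\sum_kZ_k(i)$. Some outcome therefore has $\Theta=O(K\log^2M)$, and we fix it.

Finally, let

$$\gamma_u=\min\big\{\delta_v\sqrt{w_u/w_v}:\ v\supseteq u\text{ lies on the heavy path of }u\big\}.$$

Since $\sum_{q\ge0}2^{-q/2}<4$, the steps from $v$ down to its clock leaf sum to at most $4\delta_v$. The same series gives $\Gamma\le4\sum_vw_v/\delta_v\le4(16M+\Theta)$. ∎

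The layout depends only on $d$ and the capacities. Randomness is used only to show that it exists.

### 4.2 Ascending Price Algorithm

**Table 1.** Notation

| Symbol | Description |
|---|---|
| $w_v,\ \rho_v,\ \gamma_v,\ C_v$ | Weight, depth, step and clock leaves of $v$ |
| $\pi_v$ | Price of $v$ |
| $A_v$ | Tiles that must have a copy inside $v$ |
| $e_v$ | Number of duplicates required among the children of $v$ |
| $g_v$ | Number of slots that $v$ may spend on duplicates |

**Leases.** Each pair $(v,n)$, with $v$ not the root, has at most one live *lease*. A lease has weight $w_v$ and a length $r>0$. If $v$ is bounded, the lease *expires* once the price of every leaf in $C_v$ has risen by at least $r$ since the lease was issued. Leases at unbounded vertices do not expire.

Let $A_v$ be the set of tiles with a live lease at $v$ or below it. For the root, $A_v$ is the set of all tiles.

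**Prices.** Every vertex has a nondecreasing price $\pi_v$. For a bounded vertex $v$ with parent $p$, define the counter

$$g_v=\lfloor\pi_v/\gamma_v\rfloor-\lfloor\pi_p/\gamma_v\rfloor.$$

For the root, put $g_v=+\infty$. With $c$ ranging over the children of $v$, let

$$e_v=\sum_c|A_c|-\Big|\bigcup_cA_c\Big|.$$

A bounded vertex is *overloaded* if it violates

$$e_v+\sum_cg_c\le\min\{g_v,\ K_v-|A_v|\}.\tag{4}$$

For a leaf, the left side is zero.

Initially there are no leases, all prices are zero, and no vertex is overloaded. A request $(i,n)$ is processed as follows.

1. **Serve** the request from the current placement.
2. **Count** it at every non-root $v\ni i$ whose parent $p$ had $n\in A_p$ when the request arrived. The requests counted at $(v,n)$ form consecutive *batches* of size $D$. When a batch is complete, issue a lease at $(v,n)$, replacing any live one. Its length is a median element of the $D$ requesters' depths under $\rho_v$.
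3. **Cancel.** Every $D$-th write to $n$ ends an *epoch* of $n$. A vertex is *minor* in the epoch if at most $D/2$ of these writes came from it. At the end of an epoch, cancel the leases of $n$ at all minor vertices.
4. **Raise prices.** While some vertex is overloaded, raise its price continuously until a counter changes or a lease expires.
5. **Reconfigure** so that every tile of $A_v$ has a copy in $v$, as described in Lemma 4.

Ties are broken by a fixed rule. Because of the condition in step 2, tile $n$ enters $A_v$ only when a lease is issued at $(v,n)$ itself.

### 4.3 Model Analysis

Fix an optimal offline solution. From now on, $S_n$ denotes its current set of copies of tile $n$. The next lemma is the core of the analysis.

**Lemma 3.** *Step 4 always terminates. The largest price $\Pi$ ever reached satisfies $\Pi\lesssim L\cdot\mathrm{OPT}/D$.*

*Proof.* We build a ceiling for each price from the offline solution.

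*Phantom copies.* A live lease at $(v,n)$, with $v$ bounded, becomes *stale* the first time that $S_n\cap v=\emptyset$. This may happen at its issue or at an offline move. It remains stale until it ends. A stale lease of length $r$ puts a *phantom* copy of $n$ on every leaf of $C_v$ whose price has risen by less than $r$ since the issue. While the lease is live, there is at least one such leaf.

For bounded $v$, let $X_v$ be the set of tiles with an offline or phantom copy in $v$. Put $G_v=K_v-|X_v|$, an integer that may be negative. Then $A_v\subseteq X_v$, and so

$$G_v\le K_v-|A_v|,\qquad\text{and}\qquad e_v+\sum_cG_c\le G_v\ \text{ if }v\text{ is internal}.\tag{5}$$

The second inequality holds because $G_v-\sum_cG_c=\sum_c|X_c|-|\bigcup_cX_c|$, and shrinking the sets $X_c$ to $A_c$ cannot increase this count.

*Ceilings.* Define

$$\bar\pi_x=\Lambda+\sum_u\gamma_uG_u,$$

where $u$ ranges over the bounded non-root vertices containing $x$. The number $\Lambda$ starts at zero and increases in two ways:

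- by $\gamma_u$ whenever a set $S_n\cap u$ becomes nonempty, for a bounded non-root vertex $u$;
- by $5r$ whenever a lease of length $r$ becomes stale.

Ceilings start nonnegative and never decrease. Indeed, $G_u$ decreases only through a new offline copy, which the first rule compensates, or through a newly stale lease at some $(v,n)$.

In the second case, just before the event, $n\in A_u\subseteq X_u$ for every bounded proper ancestor $u$ of $v$. This holds because the lease was already live, or by the condition in step 2. The new phantoms thus affect only vertices on paths from $v$ to $C_v$, and lower each $G_u$ by at most one. They lower any ceiling by at most $4\delta_v\le4r$, so every ceiling rises by at least $r$ overall.

*Prices stay below ceilings.* Suppose $\pi\le\bar\pi$ has held so far, and $\pi_v=\bar\pi_v$ for a bounded vertex $v$. Each child $c$ has $\pi_c\le\pi_v+\gamma_cG_c$, so $g_c\le G_c$. If $v$ has a parent $p$, then $\pi_p\le\pi_v-\gamma_vG_v$, so $g_v\ge G_v$. If $v$ is internal, (5) now gives (4).

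If $v$ is a leaf, consider any stale lease of length $r$ that uses $v$ as a clock. When it became stale, $\bar\pi_v$ rose to at least $r$ above the value of $\pi_v$ at its issue. Since $\pi_v=\bar\pi_v$, this lease has no phantom at $v$. Thus $v$ has no phantoms at all, $G_v\ge0$, and (4) again follows.

A vertex at its ceiling is therefore never overloaded, and no price crosses its ceiling. Bounded prices allow only finitely many counter changes and expirations, so step 4 terminates. Moreover, $\Pi\le\Lambda+\sum_u\gamma_uK_u$.

*The growth of $\Lambda$.* Let $y_{v,n}=\max_{j\in S_n}\rho_v(j)$. Apply (2) to each offline copy operation. The total increase of all the $y_{v,n}$ is at most $L\cdot\mathrm{OPT}/D$, so their total decrease is $\lesssim L\cdot\mathrm{OPT}/D$. An increment under the first rule is at most $4\delta_u$ and accompanies an increase of $y_{u,n}$ by at least $\delta_u$.

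For a stale lease of length $r$, consider the window from the start of its batch until it becomes stale. Let $Y$ be the maximum of $y_{v,n}$ in this window. At least half of the batch has depth at least $r$, so

$$r\le Y+\frac2D\sum_{(i,n)\text{ in the batch}}\big(\rho_v(i)-y_{v,n}\big)^+,$$

where $y_{v,n}$ is evaluated at the time of each request.

The window ends with $y_{v,n}=0$, so $y_{v,n}$ decreases by at least $Y$ within it. At most two windows of one pair $(v,n)$ overlap at any time. The terms $Y$ therefore sum to $\lesssim L\cdot\mathrm{OPT}/D$.

Applying (2) to each requester and its nearest offline copy bounds the remaining terms by $2L\cdot\mathrm{OPT}/D$ in total. ∎

### 4.4 Delay Analysis

Let $E$ be the total weight of leases that expire or are cancelled. Replaced leases are not included.

**Lemma 4.** *Step 5 can be carried out at total cost $\lesssim D(E+\Pi\Gamma)$. It leaves exactly one copy of $n$ in each minimal vertex $v$ with $n\in A_v$, and no other copies.*

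*Proof.* Define the *room* of $v$ as $b_v=(K_v-|A_v|-g_v)^+$ if $v$ is bounded, and as $\infty$ otherwise. For internal $v$, let $F_v=A_v\setminus\bigcup_cA_c$.

We maintain sets $B_v$ of *guest* tiles with $|B_v|\le b_v$. The root has no guests. For each internal $v$, the children's sets $B_c$ partition $B_v\cup F_v$. Such a partition exists because an unbounded vertex has an unbounded child, while for a bounded vertex (4) gives

$$\sum_cb_c\ \ge\ K_v-|A_v|+|F_v|-e_v-\sum_cg_c\ \ge\ b_v+|F_v|.$$

Leaf $i$ stores $A_i\cup B_i$, which fits by (4). By induction, the tiles stored inside $v$ are exactly $A_v\cup B_v$, and the copies are as stated. The initial state is reached by deleting all but one copy of each tile.

After each request, update the guests from the root downward. Remove the tiles that left $B_v\cup F_v$. Evict just enough guests from each child whose room shrank. Then put all unassigned tiles into children with room.

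Let $|\Delta\cdot|$ denote the absolute change of a number, or the size of the symmetric difference for a set. Then

$$\begin{aligned}\sum_c|\Delta B_c|&\le|\Delta B_v|+|\Delta F_v|+2\sum_c|\Delta b_c|\\&\le|\Delta B_v|+|\Delta A_v|+\sum_c\big(3|\Delta A_c|+2|\Delta g_c|\big),\end{aligned}$$

where $\Delta b_c=\Delta g_c=0$ for unbounded $c$.

Let $\alpha,\beta,\eta$ be the sums of $w_v|\Delta A_v|$, $w_v|\Delta B_v|$ and $w_v|\Delta g_v|$ over all requests and non-root vertices. Multiply the inequality by the children's common weight and sum. This gives $\beta\le(\beta+\alpha)/2+3\alpha+2\eta$, that is, $\beta\le7\alpha+4\eta$.

A tile enters $A_v$ only when a lease is issued at $v$ and none was live, so $\alpha\lesssim E$. Each counter is a difference of two nondecreasing terms, each at most $\Pi/\gamma_v$, so $\eta\le2\Pi\Gamma$.

Create new copies one at a time. For a new copy at $i$, take the highest vertex $v\ni i$ that has no copy yet, and copy from within its parent at cost at most $4Dw_v$. The total cost is at most $4D(\alpha+\beta)$. ∎

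Some costs can be charged directly to the offline solution. Let $\tau_{v,n}$ be the sum of three quantities:

- the number of offline reconfigurations that change which classes of $v$ meet $S_n$;
- $1/D$ times the number of requests for $n$ from classes of $v$ that do not meet $S_n$;
- $1/D$ times the number of writes to $n$ from outside $v$ while $v$ meets $S_n$.

A class becomes occupied only through a copy from outside it, and it is vacated at most once more often than that. A request of the second kind is served from outside the requester's class. The Steiner tree of a write of the third kind has an edge entering $v$. Applying (1) to these transmissions gives

$$U:=\sum_{v,n}w_v\tau_{v,n}\lesssim M\cdot\mathrm{OPT}/D.\tag{6}$$

**Lemma 5.** *Cancelled leases have total weight $\lesssim U$. The algorithm's total service cost is $\lesssim D(E+U)$.*

*Proof.* Fix $(v,n)$. Descendants of a minor vertex are minor. Hence $n\notin A_v$ immediately after an epoch in which $v$ is minor.

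Call a completed epoch *exposed* if $v$ is minor in it and $n\in A_v$ at some time during it. Then either a lease was issued at $(v,n)$ in this epoch, or $v$ was not minor in the preceding one.

The interval covering three successive exposed epochs contains at least $D/2$ writes from outside $v$. It also contains at least $D/2$ requests from $v$. Indeed, either it includes an epoch in which $v$ is not minor, or leases were issued in both of the last two exposed epochs, so that it includes a whole batch.

In this interval the offline solution always has a copy in $v$, never has one, or switches between these states. In each case $\tau_{v,n}$ gains at least $1/2$. There are thus at most $6\tau_{v,n}+2$ exposed epochs. Every cancellation at $(v,n)$ ends an exposed epoch, which proves the first claim.

In an epoch in which $v$ is not minor, the number $o$ of outside writes is smaller than the number of inside writes. The same three cases show that $\tau_{v,n}$ gains at least $o/D$. Including the unfinished epoch, at most $D(7\tau_{v,n}+3)$ writes come from outside $v$ while $n\in A_v$.

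Now consider a request $(i,n)$. If $n\notin A_i$, let $u$ be the highest vertex containing $i$ with $n\notin A_u$. The parent of $u$ holds a copy, so reading costs at most $4w_u$. The request is counted at $(u,n)$ while no lease is live there, and after at most $D$ such requests a lease is issued. These charges sum to $\lesssim DE$.

For a write, connect the copies to $i$ one at a time. A copy whose minimal vertex contains $i$ is covered by the charge just made. For any other copy, take the highest vertex $v$ that contains its minimal vertex but contains neither $i$ nor an already connected copy. Connecting within the parent of $v$ costs at most $4w_v$. These vertices are distinct and satisfy $i\notin v$ and $n\in A_v$. By the count of outside writes, their total charge is $\lesssim DU$. ∎

It remains to bound expirations. The *span* of an expired lease is the interval of requests from its issue to its expiration, inclusive.

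Call an expired lease at $(v,n)$ of length $r$ *good* if some class of $v$ with depth at most $r$ meets $S_n$ throughout its span. Fix one such class and call it the lease's *witness*.

**Lemma 6.** *(a) Expired leases that are not good have total weight at most $2U$. (b) The span of an expired lease at $(v,n)$ meets the spans of at most two expired leases at $(u,n)$, for each $u\subsetneq v$.*

*Proof.* (a) Consider the window from the start of the lease's batch to its expiration. Suppose the occupied classes of $v$ do not change in this window, and more than half of the batch comes from occupied classes. At least half of the batch has depth at most $r$. Some request then has both properties, and the lease is good.

A lease that is not good therefore has a class change in its window, or at least $D/2$ requests from unoccupied classes in its batch. Batches of one pair are disjoint, and at most two of its windows overlap at any time. So there are at most $2\tau_{v,n}$ such leases.

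(b) While the lease is live, every request for $n$ from $v$ is counted at $v$. The lease is not replaced, so fewer than $D$ such requests follow its issue within its span. At most one further batch completes at $u$. ∎

**Theorem 1.** *On every metric network with $M$ nodes and total server capacity $K$, and for all $N$ and $D$, the algorithm with the layout of Lemma 2 is $O(K\log^3M)$-competitive.*

*Proof.* First consider good leases of length $r<w_v/8$. Spread the weight of each over the rise of its clock leaf's price, at rate $w_v/r$. While the lease is live, the offline solution has a copy of its tile on a server $i\in v$ with $\rho_v(i)\le r$. Different tiles use different slots. The total rate at $v$ is therefore at most

$$\sum_{i\in v:\ \rho_v(i)<w_v/8}\frac{P_i\,w_v}{\rho_v(i)}.$$

Each price rises by at most $\Pi$, so these leases weigh at most $\Pi\Theta$ in total.

Next consider good leases of length $w_v/8$. Fix a tile and a heavy path, with top vertex $z$. Repeatedly select a remaining lease at the highest vertex, and discard the remaining leases whose spans meet its span. By Lemma 6(b), selecting a lease at $v$ discards weight at most $2w_v$.

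The selected leases have disjoint spans and the same clock leaf. Each weighs eight times the rise of that leaf's price during its life. Throughout that life, the offline solution holds the tile in $z$. At most $K_z$ tiles are held in $z$ at once, so the total weight over all tiles is at most $3\cdot8\,K_z\Pi$. The values $K_z$ sum to at most $K(1+\log_2M)$ over all heavy paths.

With Lemmas 5 and 6(a), this gives $E\lesssim U+\Pi(\Theta+K\log M)$. Lemmas 4 and 5 give

$$\mathrm{ALG}\lesssim D(E+U+\Pi\Gamma).\tag{7}$$

Substituting (6) and Lemma 3 yields

$$\mathrm{ALG}\lesssim\big(M+L(\Theta+\Gamma+K\log M)\big)\,\mathrm{OPT}.$$

By Lemma 2 and $M\le K+1$, the factor is $O(K\log^3M)$. ∎

On a hierarchy, a lease expires only after the price of every leaf below it has risen by its length. This lets us charge all levels of the tree to the slots at once.

**Theorem 2.** *On every ultrametric network with total server capacity $K$, and for all $N$ and $D$, there is a deterministic $O(K)$-competitive algorithm.*

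*Proof.* Round distances up to powers of two, losing a factor of at most two, and use the layout of Lemma 1. Every lease at $v$ then has length $w_v/8$.

*Nearby servers have similar prices.* Between requests no vertex is overloaded. Induction from the leaves using (4) shows that $0\le g_c\le K$ for every child $c$ of a bounded vertex $v$. Hence $|\pi_c-\pi_v|\le(K+1)w_c/8$. Summing along tree paths, any two servers $i,j$ in a common bounded vertex satisfy

$$|\pi_i-\pi_j|\le K\,d(i,j)\qquad\text{between requests}.\tag{8}$$

*Selecting leases.* Fix a tile. Repeatedly select a remaining good lease of largest weight, say at $v$ with witness $z$. Discard the remaining good leases at vertices $u\subsetneq v$ such that $u$ meets $z$ and the spans meet.

The class $z$ is a vertex of the tree. The vertices $u$ with $z\subseteq u\subsetneq v$ have total weight at most $w_v$. There are fewer than $2M$ vertices strictly inside $z$, each of weight less than $w_v/(8M)$. By Lemma 6(b), the discarded weight is less than $3w_v$. The selected leases thus carry at least a quarter of the weight of all good leases.

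Selected leases of one tile whose spans meet have disjoint witnesses. Otherwise their vertices would be distinct and nested, and the lower lease would have been discarded.

*Charging to slots.* For the span of each selected lease, keep a token on an offline copy in its witness. View each offline reconfiguration as creating copies first and then deleting copies one at a time. When a copy carrying a token is deleted, move the token to a nearest remaining copy of the tile. This copy is still in the witness, so no copy ever carries two tokens.

In an ultrametric, adding or deleting a point changes the weight of a minimum spanning tree by exactly the distance to the nearest other point. Hence the total distance $H$ traveled by tokens satisfies $H\lesssim\mathrm{OPT}/D$.

Consider a token that starts at server $i$, travels distance $h$, and belongs to a lease at $v$. Let $a$ be the total price rise at the servers it occupies, counted while it is there. Since $i\in C_v$, the price $\pi_i$ rises by at least $w_v/8$ during the span. Apply (8) at each move, and once more between the final position and $i$. This gives

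$$w_v/8\le a+2Kh.$$

Server $j$ carries at most $P_j$ tokens while prices rise, so the values $a$ sum to at most $K\Pi$. The good leases therefore have total weight at most $32(K\Pi+2KH)$.

With Lemmas 5 and 6(a), we get $E\lesssim U+K\Pi+KH$. Now (6), (7) and Lemma 3, with $L=1$ and $\Gamma\le16M$, give $\mathrm{ALG}\lesssim K\cdot\mathrm{OPT}$. ∎

## 5 Performance Comparison

Linear dependence on $K$ is known to be necessary [2]. For completeness, we adapt the classical paging argument [17] to the topology of [1].

**Proposition 1.** *Let the servers have arbitrary capacities with total $K$, be at distance $1$ from one another, and be at distance $K$ from the cloud. With $K+1$ tiles and only reads, every deterministic algorithm has ratio at least $K/2$.*

*Proof.* Assign $K$ ordinary tiles to home servers so as to fill all slots, and give the extra tile any home server. At every step some tile is on no server. Request it at its home. Over $T$ requests the algorithm pays at least $KT$.

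Some ordinary tile is requested at most $T/K$ times. An offline solution keeps that tile in the cloud, puts the extra tile in its slot, and keeps all other tiles at home. It pays at most $2T$ plus an initial reconfiguration. ∎

**Table 2.** Deterministic competitive ratios without enlarged caches

| Networks | Worst-case lower bound | Upper bound |
|---|---|---|
| Uniform | $\Omega(K)$ | $O(K)$ [2] |
| Ultrametric, any depth | $\Omega(K)$ | $O(K)$, Theorem 2 |
| Arbitrary metric | $\Omega(K)$ | $O(K\log^3M)$, Theorem 1 |

These bounds concern communication cost. The number of iterations of step 4 can depend on the ratio of the largest distance to the smallest, and we do not claim a running time polynomial in the bit length of the distances.

## 6 Conclusion

Cooperating caches can follow arbitrary demand deterministically, with no extra storage and with every tile movement paid for. The competitive ratio has optimal order on hierarchies. On general metric networks it is within a factor $O(\log^3M)$ of the worst-case optimum. The proof rests on the fact that ascending prices never pass a ceiling built from the offline solution.

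For general metrics, two logarithms come from the capacity near cluster boundaries and one from summing over the levels of the tree. Removing them would prove the Bartal–Fiat–Rabani conjecture in full.
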